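\documentclass[a4paper,12pt,leqno]{article}

\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cone}{cone}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}

\title{Consistent Beliefs and Acceptable Bets without Proper Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a finite type space, a common prior that gives positive probability to every type exists exactly when there is no acceptable bet \citep{Morris1994}. \citet{HellmanPinter2025} extended this duality to arbitrary type spaces, for bounded bets among finitely many players, with strong consistency of beliefs in place of the common prior.

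We give a short, self-contained proof of their theorem. It has three features: (1) It needs neither proper separation nor the Hahn--Banach theorem. The bet is read off from the shortest vector of a convex set in Euclidean space, and then adjusted by constant side payments. (2) The same lines cover countably additive and finitely additive beliefs. (3) It works one type at a time: the consistency condition fails at a type exactly when that type expects to gain from some acceptable bet.

\bigskip

\textit{Keywords:} Type space, Common prior, Strong consistency of beliefs, Acceptable bet, Nearest point
\end{abstract}

\section{Introduction}

No-betting theorems for finite type spaces come in two forms. In the first, a common prior exists if and only if there is no \emph{agreeable bet}, one from which all types of all players expect to gain \citep{Samet1998,Feinberg2000}. Infinite versions of this form are studied by \citet{Feinberg2000}, \citet{LehrerSamet2014} and \citet{HellmanPinter2022}, among others.

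In the second form, the common prior must give positive probability to every type. The obstruction is then an \emph{acceptable bet}, from which no type expects to lose and some type expects to gain \citep{Morris1994}. \citet{HellmanPinter2025} carried this form over to arbitrary type spaces. They introduced \emph{strong consistency of beliefs}, which asks each type to lie in a certain weak* closed cone, and their main result (Theorem~7 there) is that strong consistency is equivalent to the absence of acceptable bets.

Their proof, the only earlier one known to us, passes through a third notion, proper separation. It translates acceptable bets into properly separating functionals (their Lemma~4), and then applies a general criterion for the proper separation of two closed cones (their Lemma~10 and Theorem~11). That criterion rests on the Hahn--Banach separation theorem for locally convex spaces.

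The purpose of this paper is to prove the theorem without these steps. By the definition of the weak* topology, if a type lies outside the closed cone then finitely many payoff functions already show this. Taking their expectations gives a closed convex set in $\R^m$ that misses the origin. The coordinates of the shortest vector of this set are the stakes to put on the $m$ payoff functions, and constant side payments make the resulting bet acceptable (Theorem~\ref{thm:main}). The only preparation is Lemma~\ref{lem:priors}, which verifies two elementary facts about priors that the earlier proof also uses.

Countable additivity plays no part in the argument. We therefore obtain at the same time the version for probability charges, which Hellman and Pint\'er state in their supplement.

The ingredients have earlier sources. Setting a product of sets of priors against a diagonal, and redistributing constants among the players, are devices of \citet{Samet1998}. Separating a single point from a cone is one half of Theorem~11 of \citet{HellmanPinter2025}, and our easy direction is in substance theirs. The passage from a weak topology to finite dimensions is standard. The shortest vector is the classical means of separating convex sets in $\R^m$; see \citet{Dax1997} on projection arguments for Farkas' lemma, and \citet{Mundici2021} on de Finetti's coherence theorem. Our contribution is to show that these suffice, and lead directly from an inconsistent type to a bet.

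\subsection{Outline of the Paper}

Section~\ref{sec:main} contains the model, the theorem and the whole proof. Section~\ref{sec:examples} gives two examples, which the proof does not use: one carries out the construction of the bet, and the other concerns how the definition of strong consistency has to be read. Section~\ref{sec:conclusions} concludes. Standard notation is recalled in Appendix~\ref{app}.

\section{Main result}\label{sec:main}

The definitions in this section are those of \citet{HellmanPinter2025}, whose type spaces follow \citet{HeifetzSamet1998}. We treat two settings together. In the \emph{measure setting}, `field' means $\sigma$-field and `additive' means countably additive. In the \emph{charge setting}, `field' has its usual meaning and `additive' means finitely additive. A probability is a non-negative additive set function of total mass one.

For a field $\mathcal{F}$, let $B(\mathcal{F})$ be the space of uniform limits of $\mathcal{F}$-simple functions. In the measure setting these are just the bounded $\mathcal{F}$-measurable functions.

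\begin{definition}\label{def:ts}
A \emph{type space} consists of a nonempty set $N$ of players, a set $\Omega$ of states with a field $\A$ of events, and, for each $i \in N$, a field $\M_i \subseteq \A$ and a function $t_i \colon \Omega \times \A \to [0,1]$ such that
\begin{enumerate}
\item $t_i(\omega,\cdot)$ is a probability on $\A$ for every $\omega \in \Omega$;
\item $t_i(\cdot,E) \in B(\M_i)$ for every $E \in \A$;
\item $t_i(\omega,F) = 1$ whenever $\omega \in F \in \M_i$.
\end{enumerate}
The elements of $T_i = \{ t_i(\omega,\cdot) : \omega \in \Omega \}$ are the \emph{types} of player $i$.
\end{definition}

Write $B = B(\A)$, let $V$ be the space of bounded additive real functions on $\A$, and put $\mu(f) = \int f \, d\mu$. The space $V$ carries the weak* topology, generated by the maps $\mu \mapsto \mu(f)$ with $f \in B$. Its finite powers carry the product topology, and $\overline{S}^{\ast}$ is the closure of $S$.

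The behavioural side of the theorem is the following notion.

\begin{definition}\label{def:bet}
A \emph{bet} among a finite set $I \subseteq N$ of players is a family $f = (f_i)_{i \in I}$ of functions in $B$ with $\sum_{i \in I} f_i = 0$. It is \emph{acceptable} if $t(f_i) \geq 0$ for all $i \in I$ and $t \in T_i$, and at least one of these inequalities is strict.
\end{definition}

The epistemic side is phrased in terms of priors.

\begin{definition}\label{def:prior}
The set $\Pi_i$ of \emph{priors} of player $i$ is the weak* closure of the set of probabilities $\mu$ on $\A$ that satisfy
\begin{equation}\label{eq:prior}
\mu(E \cap F) = \int_F t_i(\cdot,E) \, d\mu \qquad \text{for all } E \in \A,\ F \in \M_i .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:priors}
For every player $i$ we have $T_i \subseteq \Pi_i$. Moreover, if $f \in B$ and $t(f) \geq 0$ for all $t \in T_i$, then $\mu(f) \geq 0$ for all $\mu \in \Pi_i$.
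\end{lemma}

\begin{proof}
By condition 3, the type $t = t_i(\omega,\cdot)$ agrees on $\M_i$ with the point mass at $\omega$. Using condition 2, both sides of \eqref{eq:prior} for $\mu = t$ therefore equal $1_F(\omega)\, t(E)$. So $t \in \Pi_i$.

If a probability $\mu$ satisfies \eqref{eq:prior}, then
\[
\mu(f) = \int \Big( \int f \, dt_i(\omega,\cdot) \Big) \, d\mu(\omega) .
\]
For indicators this is \eqref{eq:prior} with $F = \Omega$, and it extends to all $f \in B$ by linearity and uniform approximation. Under the hypothesis it gives $\mu(f) \geq 0$, an inequality that passes to the weak* closure.
\end{proof}

Let $\cone S$ be the set of finite non-negative combinations of elements of $S$, including $0$. Given a finite set $J$ and $\nu \in V$, let $\diag \nu \in V^J$ be the tuple whose coordinates all equal $\nu$. For $S \subseteq V$, put $\diag S = \{ \diag \nu : \nu \in S \}$.

\begin{definition}\label{def:sc}
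The players' beliefs are \emph{strongly consistent} if for every finite $I \subseteq N$, every $k \in I$ and every $\tau \in T_k$,
\begin{equation}\label{eq:sc}
\diag \tau \in \overline{K}^{\ast} ,
\end{equation}
where $J = I \setminus \{k\}$ and
\[
K = \cone \Big( \prod_{j \in J} \Pi_j \Big) - \cone \Big( \diag \overline{T_k \setminus \{\tau\}}^{\ast} \Big) \subseteq V^J .
\]
\end{definition}

In words, by adding multiples of her other types to $\tau$, player $k$ can come arbitrarily close to a multiple of a prior of each other player in $I$, for all of them at once.

Two remarks concern the reading of \eqref{eq:sc}. First, Hellman and Pint\'er write the type itself on the left. Since $K$ consists of tuples, the type stands for its diagonal copy; Example~\ref{ex:cycle} shows that testing the coordinates separately would make the theorem false. Second, if $I = \{k\}$ then $V^J = \{0\}$ and \eqref{eq:sc} holds trivially.

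We can now state and prove Theorem~7 of \citet{HellmanPinter2025}, together with its type-by-type form.

\begin{theorem}\label{thm:main}
In every type space, in either setting, the players' beliefs are strongly consistent if and only if there is no acceptable bet.

More precisely, let $I \subseteq N$ be finite, $k \in I$ and $\tau \in T_k$. Then \eqref{eq:sc} fails if and only if some acceptable bet $(f_i)_{i \in I}$ has $\tau(f_k) > 0$.
\end{theorem}

\begin{proof}
The second statement implies the first, so fix $I$, $k$ and $\tau$. For $\mu \in V^J$ and $f$ in $B^J$ or $B^I$, write $\langle \mu, f \rangle = \sum_{j \in J} \mu_j(f_j)$. If $f$ is a bet among $I$, then
\begin{equation}\label{eq:zerosum}
\langle \diag \nu, f \rangle = - \nu(f_k) \qquad \text{for all } \nu \in V .
\end{equation}

If: Let $f$ be an acceptable bet with $\tau(f_k) > 0$. By Lemma~\ref{lem:priors} and \eqref{eq:zerosum}, the continuous linear map $\langle \cdot, f \rangle$ is non-negative on $\prod_{j \in J} \Pi_j$ and on $-\diag \Pi_k$, hence on $\overline{K}^{\ast}$. Its value at $\diag \tau$ is $-\tau(f_k) < 0$, so \eqref{eq:sc} fails.

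\bigskip

Only if: Some basic neighbourhood of $\diag \tau$ misses $K$. That is, there are $h^1,\dots,h^m \in B^J$ for which the nonempty convex set
\[
C = \Big\{ \big( \langle \mu - \diag \tau, h^l \rangle \big)_{l=1}^m : \mu \in K \Big\} \subseteq \R^m
\]
is bounded away from the origin. Let $z \neq 0$ be a shortest vector in the closure of $C$. For $x \in C$, the function $s \mapsto |z + s(x-z)|^2$ on $[0,1]$ is smallest at $s = 0$, so $z \cdot x \geq |z|^2$. Define a bet $g$ by
\[
(g_j)_{j \in J} = \sum_{l=1}^m z_l h^l, \qquad g_k = - \sum_{j \in J} g_j .
\]
By \eqref{eq:zerosum}, the inequality $z \cdot x \geq |z|^2$ reads
\[
\langle \mu, g \rangle + \tau(g_k) \geq |z|^2 > 0 \qquad \text{for all } \mu \in K .
\]
Taking $\mu = 0$ gives $\tau(g_k) > 0$. Replacing $\mu$ by $n\mu$ and letting $n \to \infty$ gives $\langle \mu, g \rangle \geq 0$ for all $\mu \in K$.

Since $K$ contains $-\diag t$ for each $t \in T_k \setminus \{\tau\}$, these types have $t(g_k) \geq 0$ by \eqref{eq:zerosum}. Since $K$ contains $\prod_{j \in J} T_j$ by Lemma~\ref{lem:priors}, the real numbers $c_j = \inf_{t \in T_j} t(g_j)$ satisfy $\sum_{j \in J} c_j \geq 0$. Now let each player $j \in J$ pay $c_j$ to player $k$:
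\[
f_j = g_j - c_j \quad (j \in J), \qquad f_k = g_k + \sum_{j \in J} c_j .
\]
Then $f$ is a bet, $t(f_j) \geq 0$ for all $j \in J$ and $t \in T_j$, and $f_k \geq g_k$. Hence $f$ is acceptable and $\tau(f_k) > 0$.
\end{proof}

The exact form of $K$ hardly matters. The proof works for any convex cone $K$, containing $0$, such that
\[
\Big( \prod_{j \in J} T_j \Big) \cup \big( -\diag (T_k \setminus \{\tau\}) \big) \ \subseteq\ K \ \subseteq\ \Big( \prod_{j \in J} \cone \Pi_j \Big) - \diag (\cone \Pi_k) .
\]
In particular, the theorem is unaffected if the cone of the product in Definition~\ref{def:sc} is replaced by the product of the cones, or the closure of $T_k \setminus \{\tau\}$ by its closed convex hull.

\section{Examples}\label{sec:examples}

Both examples have three players and a finite state space in which every subset is an event. Probabilities and payoffs are written as vectors. The first example follows the proof step by step.

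\begin{example}\label{ex:payments}
Let $\Omega = \{1,2\}$ and $I = N = \{1,2,3\}$, with $\M_i = \{\emptyset,\Omega\}$ for all $i$. Each player has one type, which is also her only prior. Let it be $(1,0)$ for players 1 and 3, and $(0,1)$ for player 2.

Take $k = 3$ and $\tau = (1,0)$, and let $h^1,\dots,h^4$ pick out the four coordinates of $V^J = \R^2 \times \R^2$. Then
\[
C = \{ (\lambda - 1,\, 0,\, -1,\, \lambda) : \lambda \geq 0 \} ,
\]
whose shortest vector is attained at $\lambda = \frac12$. This gives
\[
g_1 = (-\tfrac12, 0), \qquad g_2 = (-1, \tfrac12), \qquad g_3 = (\tfrac32, -\tfrac12) .
\]
Player 1 expects to lose from $g$. The side payments are $c_1 = -\frac12$ and $c_2 = \frac12$, and they produce the acceptable bet
\[
f_1 = (0, \tfrac12), \qquad f_2 = (-\tfrac32, 0), \qquad f_3 = (\tfrac32, -\tfrac12) .
\]
\end{example}

Thus the last step of the proof cannot be dropped. It has no counterpart in \citet{HellmanPinter2025}, because the proof of their Lemma~4 places tuples with a single nonzero coordinate in $\cone(\prod_j \Pi_j)$. With three or more players this amounts to reading that set as $\prod_j \cone \Pi_j$, since the coordinates of a tuple in $\cone(\prod_j \Pi_j)$ all have the same mass. As noted above, our proof covers both readings.

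The second example shows that the coordinates in \eqref{eq:sc} must be tested jointly.

\begin{example}\label{ex:cycle}
Let $\Omega = N = \{1,2,3\}$, with addition modulo 3, and let $\M_i$ be generated by $\{i\}$. The type of player $i$ is the point mass $\delta_i$ at state $i$, and $\sigma_i = \frac23 \delta_{i+1} + \frac13 \delta_{i+2}$ at the other two states. Then
\[
p = (\tfrac17, \tfrac47, \tfrac27) = \tfrac17 \delta_1 + \tfrac67 \sigma_1 = \tfrac47 \delta_2 + \tfrac37 \sigma_2 .
\]
An acceptable bet between players 1 and 2 would give $0 = p(f_1) + p(f_2) > 0$, so there is none. By symmetry no pair of players has one, and by Theorem~\ref{thm:main} condition \eqref{eq:sc} holds whenever $|I| = 2$.

For $I = N$, the projection of $K$ to coordinate $j$ is the cone belonging to the pair $\{j,k\}$. So \eqref{eq:sc} holds in each coordinate separately. Nevertheless, $f_i = 1_{\{i+1\}} - 1_{\{i+2\}}$ defines an acceptable bet among all three players, since $\delta_i(f_i) = 0$ and $\sigma_i(f_i) = \frac13$.
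\end{example}

\section{Conclusions}\label{sec:conclusions}

However large the state space, a failure of strong consistency is visible in the expectations of finitely many payoff functions. The characterisation of \citet{HellmanPinter2025} therefore follows from the existence of a shortest vector in a nonempty closed subset of $\R^m$, together with constant side payments.

This also explains why the characterisation holds for measures and charges alike. The only minimisation takes place in $\R^m$, and the minimiser need not come from any element of $V^J$, so no compactness of sets of beliefs is required.

\appendix

\section{Notions and Notations}\label{app}

An $\mathcal{F}$-simple function is a finite linear combination of indicators $1_E$ with $E \in \mathcal{F}$. For $\mu \in V$, the integral of an $\A$-simple function is defined by linearity from $\mu(1_E) = \mu(E)$. It satisfies $|\mu(f)| \leq \|\mu\| \sup |f|$, where $\|\mu\|$ is the total variation, and so it extends to $B$ by uniform approximation. In the measure setting this is the Lebesgue integral. The notation $\int_F f \, d\mu$ means $\mu(1_F f)$. If $f \in B(\M_i)$, then $\mu(f)$ depends only on the restriction of $\mu$ to $\M_i$.

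For finite $J$, a neighbourhood base at $\nu \in V^J$ is formed by the sets
\[
\big\{ \mu \in V^J : |\langle \mu - \nu, h^l \rangle| < \varepsilon \text{ for } l = 1,\dots,m \big\} ,
\]
where $\varepsilon > 0$ and $h^1,\dots,h^m \in B^J$. Indeed, each map $\langle \cdot, h \rangle$ is continuous. Conversely, each of the maps $\mu \mapsto \mu_j(f)$ that generate the product topology equals $\langle \cdot, h \rangle$, where $h$ has $f$ in coordinate $j$ and $0$ elsewhere.

On $\R^m$, $x \cdot y$ is the usual inner product and $|x|$ is the Euclidean norm.

\end{document}
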